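\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\pf}[1]{\smallskip\noindent{\it #1.}\ }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{\LARGE\bf Decomposition into sub-teams for pursuit evasion games\\ with many faster pursuers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hamilton-Jacobi-Isaacs equation for $m$ pursuers and one evader in $\R^n$ is posed in dimension $nm$, which rules out its direct solution for large teams. Festa and Vinter showed that, under a convexity condition, the value is the lower envelope of the $m$ one-pursuer values. The condition already fails for two pursuers on opposite sides of the evader. In this paper we drop it, and take the envelope over sub-teams of at most $k$ pursuers. We assume bounded Lipschitz dynamics, a uniform speed advantage for the pursuers and a bound on the optimal capture time. The envelope then exceeds this time by at most $Cn/(n+\log k)$, with $C$ independent of $m$, $n$ and $k$. For $n\ge2$ this is the worst-case error up to a constant factor. When the speed of each agent depends only on its own position, the error is $O(k^{-1/n})$ for point capture and $O(k^{-2/(n+1)})$ for a positive capture radius, again uniformly in $m$. For $n\geq2$, examples with constant speeds show that these exponents cannot be raised above $1/(n-1)$ and $2/(n-1)$, so that no fixed $k$ gives an exact formula.
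\end{abstract}

\section{Introduction}

Pursuit-evasion games have been central to the theory of differential games since the work of Isaacs \cite{I65}, and of Krasovskii and Subbotin \cite{KS88}. The study of group pursuit goes back at least to Pshenichnyi \cite{P76}. The optimal capture time of a group remains hard to find even at constant speeds. The geometric solution of Von Moll et al.\ \cite{VM19}, for example, is established in the open-loop sense.

Festa and Vinter \cite{FV13} proposed to split the target into the capture sets of the individual pursuers. Their main theorem states that the value is the lower envelope of the resulting values, provided that the Hamiltonian satisfies a convexity inequality (C) on the supergradients of the active ones. In \cite{FV16} they weakened (C) to a condition which is also necessary when these values are continuously differentiable, and they exhibited a game with two pursuers for which the formula is false. These criteria give no estimate of the value when pursuers gain by cooperating.

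More is known for reach-avoid games, in which the evader heads for a goal. Chen, Zhou and Tomlin \cite{CZT17} combined one-to-one outcomes by matching, and Yan et al.\ \cite{Y19} showed that three pursuers per evader suffice in a game in $\R^3$. Zhao and Ji \cite{ZJ26} recently derived such bounds from Helly's theorem. For simple motion without obstacles, a convex goal in $\R^n$ and pursuers no slower than the evader, the value is exactly the envelope over sub-teams of at most $n$ pursuers. Decompositions of another kind, which split a composite task into simpler tasks, are given in \cite{HSH26}.

Our approach is to use sub-teams of size $k$ in the minimum time game of \cite{FV13}, with no convexity condition, and to determine the error. For bounded Lipschitz data, uniformly faster pursuers and bounded capture time, the error is at most of order $n/(n+\log k)$, however large the team is. This order is sharp for $n\ge2$ (Theorem \ref{main}). If speeds depend only on the agents' own positions, the error decays as a power of $k$ (Theorem \ref{poly}). For $n\geq2$ it cannot decay faster than a power even at constant speeds (Theorem \ref{simple}), so the exact bound of \cite{ZJ26} has no analogue for capture time.

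\section{The Hamilton-Jacobi-Isaacs setting for pursuit by sub-teams}

The state is $y=(y_1,\ldots,y_m)\in\R^N$, $N=nm$, where $y_i\in\R^n$ is the position of the evader as seen from pursuer $i$. As in \cite{FV13}, the dynamics are
\begin{equation}\label{dyn}
y_i'=-g_i(y)a_i+h_i(y)b+l_i(y),\qquad i=1,\ldots,m,
\end{equation}
with $g_i,h_i:\R^N\to\R$ and $l_i:\R^N\to\R^n$. The controls $a_i$ and $b$ are measurable with values in the closed unit ball of $\R^n$. Other radii can be absorbed in $g_i$ and $h_i$. We write $\mathcal A$ and $\mathcal B$ for the sets of controls $a=(a_1,\ldots,a_m)$ and $b$, and put $\|y\|=\max_i|y_i|$. We use a uniform version of the hypothesis of \cite{FV13}.

\smallskip\noindent
(H): the functions $g_i,h_i,l_i$ are bounded in norm by $L$ and are $L$-Lipschitz with respect to $\|\cdot\|$, and
$$g_i-|h_i|-|l_i|\ge\gamma>0\quad\mbox{on }\R^N,\mbox{ for all }i.$$

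Let $\Gamma$ be the set of non-anticipative maps $\alpha:\mathcal B\to\mathcal A$. Thus $\alpha[b]=\alpha[\tilde b]$ a.e.\ on $[0,t]$ whenever $b=\tilde b$ a.e.\ on $[0,t]$. Fix a capture radius $r\ge0$. A {\it sub-team} is a nonempty set $S\subset\{1,\ldots,m\}$, and its target is
$$\mathcal T_S=\{y:\ \min_{i\in S}|y_i|\le r\}.$$
If $t_S(x,a,b)$ is the time at which the trajectory from $x$ first meets $\mathcal T_S$, we set
$$T_S(x)=\inf_{\alpha\in\Gamma}\sup_{b\in\mathcal B}t_S(x,\alpha[b],b),\qquad u_S=1-e^{-T_S}.$$
The subscript is omitted for the full team. The {\it envelopes of order $k$} are
$$T^{(k)}=\min_{|S|\le k}T_S,\qquad u^{(k)}=\min_{|S|\le k}u_S .$$
Since $\mathcal T_S\subset\mathcal T$, we have $0\le u^{(k)}-u\le T^{(k)}-T$.

We call the game {\it separated} if $g_i,h_i,l_i$ depend on $y_i$ alone. In that case $T_S$ is the value of a game in dimension $n|S|$. In general all pursuers still move in the game defining $T_S$, but only the members of $S$ may capture.

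Two elementary estimates will be used repeatedly. Both assume (H).

\begin{lemma}\label{finish}
Let $\eta\geq0$. Suppose that some $\alpha\in\Gamma$ ensures, from $x$ and against every $b$, that $\min_{i\in S}|y_i(t)|\le r+\eta$ at some time $t\le\theta$. Then $T_S(x)\le\theta+\eta/\gamma$.
\end{lemma}

\pf{Proof} Follow $\alpha$ up to the first such time, and select the least $i\in S$ with $|y_i|\le r+\eta$. From then until capture use $a_i=y_i/|y_i|$, with the other pursuer controls equal to zero. This strategy is non-anticipative, and $|y_i|'\le-\gamma$ in its second phase. \epf

\begin{lemma}\label{stable}
Let $y,\tilde y$ solve (\ref{dyn}) with controls $(a,b)$ and $(a,\tilde b)$. Suppose that $|\int_0^t(b-\tilde b)|\le\delta$ for $t\le\theta$. Then
$$\|y(t)-\tilde y(t)\|\le K_\theta\big(\|y(0)-\tilde y(0)\|+\delta\big)\quad\mbox{for }t\le\theta,$$
where $K_\theta=(1+L+3L^2\theta)e^{3L\theta}$.
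\end{lemma}

\pf{Proof} The right side of (\ref{dyn}) is bounded by $3L$ and is $3L$-Lipschitz in $y$. Hence $t\mapsto h_i(\tilde y(t))$ is $3L^2$-Lipschitz, and integration by parts gives
$$\Big|\int_0^th_i(\tilde y)(b-\tilde b)\Big|\le(L+3L^2\theta)\delta.$$
The remaining terms of $y_i(t)-\tilde y_i(t)$ are bounded by $\|y(0)-\tilde y(0)\|+3L\int_0^t\|y-\tilde y\|$. Apply Gronwall's inequality. \epf

The lemmas show that each $T_S$ is finite and locally Lipschitz. By the standard theory \cite{BCD97}, $u_S$ is then a viscosity solution of
\begin{equation}\label{hji}
v+H(x,Dv)=0
\end{equation}
on $\R^N\setminus\mathcal T_S$, where
$$H(x,p)=\sum_ig_i|p_i|-\Big|\sum_ih_ip_i\Big|-\sum_il_i\cdot p_i-1$$
and the coefficients are evaluated at $x$. The comparison principle also holds \cite{BCD97}: if a bounded continuous function is a subsolution of (\ref{hji}) on $\R^N\setminus\mathcal T$ and is nonpositive on $\mathcal T$, then it is at most $u$.

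\medskip\noindent
{\bf Example 1} (from \cite{FV16}). Take $n=1$, $m=2$, $r=0$, $g_i=1$, $h_i=\beta\in(0,1)$, $l_i=0$ and $x=(1,-1)$. Either pursuer alone needs time $1/(1-\beta)$. The control $a=(1,-1)$ decreases $y_1-y_2$ at rate $2$, so $T(x)\le1$. The envelope of order one is therefore not the value.

\section{A decomposition of order $k$ for the $m$ pursuer problem}

To compare our result with that of \cite{FV13}, we measure the failure of condition (C) by
$$\Delta_k=\sup\Big\{H\Big(x,\sum_S\lambda_S\xi_S\Big)-\sum_S\lambda_SH(x,\xi_S)\Big\}\ \geq0.$$
The sums run over the sub-teams with $|S|\le k$ and $u_S(x)=u^{(k)}(x)$. The supremum is over $x\notin\mathcal T$, convex weights $\lambda_S$ and limiting supergradients $\xi_S$ of $u_S$ at $x$, that is, limits of Fr\'echet supergradients at points tending to $x$. Condition (C) says that $\Delta_1=0$.

\begin{theorem}\label{main}
(i) Assume (H) and let $\theta>0$. There is a constant $C$, depending only on $L$, $\gamma$ and $\theta$, such that
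$$0\le T^{(k)}(x)-T(x)\le C\,\frac{n}{n+\log k}$$
for all $k\ge1$ and all $x$ with $T(x)\le\theta$.

(ii) For all $n\ge2$, $r\ge0$ and $k\ge1$ there are a separated game satisfying (H) with $L=1$, $\gamma=1/4$, and a state $x$ with $T(x)\le2$, such that
$$T^{(k)}(x)-T(x)\ge10^{-6}\,\frac{n}{n+\log k}.$$

(iii) Under (H), $0\le u^{(k)}-u\le\Delta_k$ on $\R^N$.
\end{theorem}

\begin{remark}
The new statements are (i) and (ii). They show that sub-teams of size $e^{Cn/\varepsilon}$ give accuracy $\varepsilon$ for every $m$, and that size $e^{cn/\varepsilon}$ can be necessary when $n\ge2$ and $\varepsilon$ is small. Part (iii) is the argument of \cite{FV13} with the defect retained. Under (H), its case $k=1$, $\Delta_1=0$ is the main theorem of that paper.
\end{remark}

To prove (i), we let the pursuers play against a fictitious evader who stays near the true one but has only $k$ possible paths. This is in the spirit of control with a guide \cite{KS88}. That Lipschitz paths have $\varepsilon$-nets of size $e^{O(n/\varepsilon)}$ is classical \cite{KT59}. Here, however, the approximating path must be chosen without anticipation and must obey the same speed limit. The next lemma achieves this with entropy of the same order. It uses error feedback, as in sigma-delta modulation, and refines the set of directions only when the accumulated error is close to its limit.

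\begin{lemma}\label{quant}
For $\theta>0$ and an integer $J\ge1$ there is a non-anticipative map $Q:\mathcal B\to\mathcal B$ such that
$$\Big|\int_0^t(b-Qb)\Big|\le\frac{4\theta}{J}\quad\mbox{for all }b\in\mathcal B,\ t\ge0,$$
and the controls $Qb$ have at most $e^{5nJ}$ different restrictions to $[0,\theta]$.
\end{lemma}

\pf{Proof} For each integer $p\ge1$ fix a maximal $2^{-p}$-separated subset $\mathcal N_p$ of the unit sphere. Put $\lambda=\theta/J$, and let $v_j$ be the mean of $b$ on $[(j-1)\lambda,j\lambda]$. Starting from $c_0=q_0=0$ and $p_0=0$, define for $j\ge1$
$$w_j=c_{j-1}+v_j,\qquad d_j=4-|w_j|,\qquad c_j=w_j-q_j,$$
where $q_j$ is chosen as follows.
\begin{itemize}
\item If $d_j\ge2$, set $p_j=0$ and $q_j=0$.
\item If $0<d_j<2$, let $p_j\ge1$ be the integer with $2\cdot4^{-p_j}\le d_j<8\cdot4^{-p_j}$. Let $q_j$ be a point of $\mathcal N_{p_j}$ nearest to $\hat w_j=w_j/|w_j|$, with ties broken in a fixed order.
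\end{itemize}

{\it Step 1: the error stays bounded.} In the first case $|c_j|\le2$. In the second case $|w_j|>2$ and
$$|c_j|^2=(|w_j|-1)^2+|w_j|\,|\hat w_j-q_j|^2.$$
Since $|w_j|\le2(|w_j|-1)$ and $|\hat w_j-q_j|^2\le4^{-p_j}\le d_j/2$, we obtain
$$|c_j|\le|w_j|-1+|\hat w_j-q_j|^2\le3-d_j/2.$$
Now $d_{j+1}\ge3-|c_j|$. So $d_{j+1}\ge1$ in the first case, and $d_{j+1}\ge d_j/2$ in the second. By induction every $d_j$ is positive, the recursion is well defined, and
\begin{equation}\label{levels}
|c_j|<3,\qquad p_{j+1}\le p_j+1.
\end{equation}
Set $Qb=q_j$ on $[j\lambda,(j+1)\lambda)$. This map is non-anticipative. For $t$ in that interval,
$$\int_0^t(b-Qb)=\lambda c_j+\int_{j\lambda}^tb+((j+1)\lambda-t)q_j,$$
which has norm at most $4\lambda$.

{\it Step 2: counting.} By (\ref{levels}), the integers $p_{j-1}+1-p_j$, $1\le j\le J$, are nonnegative with sum at most $J$. Hence there are at most $\binom{2J}{J}\le4^J$ sequences $(p_1,\ldots,p_J)$. We claim that
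\begin{equation}\label{near}
|q_j-q_{j-1}|\le9\cdot2^{-p_j}\quad\mbox{if }p_j\ge1.
\end{equation}
If $p_{j-1}=0$ this holds because $p_j=1$ and $q_{j-1}=0$. Suppose that $p_{j-1}\ge1$. From $|c_{j-1}|<3$ and $\hat w_j\cdot c_{j-1}\ge|w_j|-1=3-d_j$ we get
$$|3\hat w_j-c_{j-1}|\le\sqrt{6d_j}\le7\cdot2^{-p_j}.$$
Also $c_{j-1}-3q_{j-1}=w_{j-1}-4q_{j-1}$, so
\begin{align*}
|c_{j-1}-3q_{j-1}|&\le d_{j-1}+4\cdot2^{-p_{j-1}}\\
&\le8\cdot2^{-p_{j-1}}\le16\cdot2^{-p_j}.
\end{align*}
Thus $|\hat w_j-q_{j-1}|\le8\cdot2^{-p_j}$, and (\ref{near}) follows.

By comparison of volumes, a ball of radius $9\cdot2^{-p}$ contains at most $19^n$ points of $\mathcal N_p$. Given $p_j$ and $q_{j-1}$, there are therefore at most $19^n$ choices of $q_j$. The number of sequences $(q_1,\ldots,q_J)$ is at most $(4\cdot19^n)^J\le e^{5nJ}$. \epf

\pf{Proof of Theorem \ref{main}(i)} Suppose first that $\log k\ge5n$, and put $J=\lfloor(\log k)/(5n)\rfloor$. Then
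$$J\ge\frac{\log k}{10n}\ge\frac{n+\log k}{12n}.$$
Let $\theta_1=\theta+1$, and take $Q$ from Lemma \ref{quant} for $\theta_1$ and $J$. Fix $t_1\in(T(x),\theta_1]$ and a strategy $\alpha$ with which the full team captures by time $t_1$ against every control.

The trajectory $\tilde y$ from $x$ with controls $(\alpha[Qb],Qb)$ is determined on $[0,\theta_1]$ by the restriction of $Qb$ to that interval. There are thus at most $e^{5nJ}\le k$ such trajectories. For each of them select one pursuer who captures by time $t_1$. Let $S$ be the set of selected pursuers, so that $|S|\le k$.

Now use the non-anticipative strategy $b\mapsto\alpha[Qb]$ in the true game. By Lemma \ref{stable}, the true trajectory stays within $\eta=4\theta_1K_{\theta_1}/J$ of $\tilde y$ on $[0,\theta_1]$. So some $i\in S$ achieves $|y_i|\le r+\eta$ by time $t_1$. Lemma \ref{finish} gives $T^{(k)}(x)\le t_1+\eta/\gamma$. Letting $t_1$ decrease to $T(x)$ proves the estimate with $C=48\theta_1K_{\theta_1}/\gamma$.

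If $\log k<5n$, then $n/(n+\log k)>1/6$. Since $|y_i'|\le3L$, we have $\min_i|x_i|\le r+3L\theta$. Lemma \ref{finish} gives $T^{(k)}(x)\le3L\theta/\gamma$, so $C=18L\theta/\gamma$ suffices in this case. \epf

\pf{Proof of Theorem \ref{main}(iii)} We may assume $\Delta_k<\infty$. Let $\xi$ be a Fr\'echet supergradient of $u^{(k)}$ at $x\notin\mathcal T$. By the max rule for locally Lipschitz functions \cite[Thm.~5.5.2]{V00}, $\xi$ is a convex combination $\sum_S\lambda_S\xi_S$ of limiting supergradients of the active $u_S$. Each $u_S$ is a subsolution near $x$, so $u_S(x)+H(x,\xi_S)\le0$ by continuity. Hence $u^{(k)}(x)+H(x,\xi)\le\Delta_k$. Thus $u^{(k)}-\Delta_k$ is a subsolution of (\ref{hji}) which is nonpositive on $\mathcal T$, and the comparison principle applies. \epf

Part (ii) is proved in Test 1 below.

\section{Examples and tests of sharpness}

Throughout this section $B(\xi,\rho)$ is a closed ball. A $\delta$-net of a set is a finite subset within distance $\delta$ of each of its points.

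\bigskip
{\bf Test 1: one pursuer for each path}
\medskip

We build a team in which each pursuer is at full speed only along a curve adapted to one path of the evader. The full team is prepared for every path, while a small sub-team misses some zigzag.

\pf{Proof of Theorem \ref{main}(ii)} Put
$$J=\Big\lfloor\frac{8\log k}{n-1}\Big\rfloor+1,\qquad\eta=\frac{10^{-4}}{J},\qquad\delta=\frac{\eta}{16}.$$

{\it Step 1: the game.} The set of $\frac12$-Lipschitz paths $P:[0,1]\to\R^n$ with $P(0)=0$ is compact in the supremum norm. Let $P_1,\ldots,P_m$ be a $\delta$-net of it. Fix a unit vector $\omega$, and identify $\omega^\perp$ with $\R^{n-1}$. Choose $\omega_i\in\{\omega,-\omega\}$ with $\omega_i\cdot P_i(1)\le0$, and set
$$Y_i(t)=(1+r-t)\omega_i+P_i(t)-P_i(1),\qquad x_i=Y_i(0).$$
Then $\omega_i\cdot x_i\ge1+r$ and $|Y_i(1)|=r$.

Write $y_i=s\omega_i+w$ with $w\in\omega^\perp$. Along $Y_i$, the coordinate $s$ decreases at rate at least $\frac12$, and $w$ moves at speed at most $\frac12$. So $Y_i$ lies on the graph $w=\varphi_i(s)$ of a $1$-Lipschitz function, which we extend to $\R$ by constants. Define
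$$g_i=1-\tfrac1{12}\min\{3,|w-\varphi_i(s)|\},\quad h_i=\tfrac12,\quad l_i=0.$$
The function $g_i$ has values in $[\frac34,1]$ and is $\frac18$-Lipschitz in $y_i$. The game is separated, and (H) holds with $L=1$, $\gamma=\frac14$.

{\it Step 2: the full team.} Use $a_i\equiv\omega_i$. Given $b$, choose $i$ such that $P(t)=\frac12\int_0^tb$ is within $\delta$ of $P_i$. Since $g_i=1$ along $Y_i$,
$$|y_i(t)-Y_i(t)|\le\delta+\tfrac18\int_0^t|y_i-Y_i|.$$
Hence $|y_i(1)|\le r+2\delta$. By Lemma \ref{finish},
\begin{equation}\label{full}
T(x)\le1+8\delta=1+\eta/2.
\end{equation}

{\it Step 3: zigzags.} Divide $[0,1]$ into $J$ equal intervals $I_j$. Let $M=(n-1)J$, and write $\sigma\in\{-1,1\}^M$ as $(\sigma_1,\ldots,\sigma_J)$ with $\sigma_j\in\{-1,1\}^{n-1}\subset\omega^\perp$. Let $b^\sigma$ equal $\sigma_j/\sqrt{n-1}$ on the first half of $I_j$, the opposite vector on the second half, and $0$ after time $1$. Put $P^\sigma(t)=\frac12\int_0^tb^\sigma$.

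Say that pursuer $i$ {\it handles} $\sigma$ if some control $a_i$ captures against $b^\sigma$ at a time $t_*\le1+\eta$. Along such a trajectory put $f=1-g_i\,a_i\cdot\omega_i\ge0$, so that $s'=f-1$. Since $s(0)\ge1+r$ and $s(t_*)\le r$, we have $\int_0^{t_*}f\le t_*-1$. Therefore $t_*\ge1$ and $\int_0^1f\le\eta$. In particular
\begin{equation}\label{clock}
0\le s(t)-s(0)+t\le\eta\quad\mbox{on }[0,1].
\end{equation}
The quantity $|w-\varphi_i(s)|$ starts at $0$ and changes at rate at most $\frac52$, so it stays below $3$ on $[0,1]$. As $1-g_i\le f$, it follows that
\begin{equation}\label{track}
\int_0^1|w-\varphi_i(s)|\,dt\le12\eta.
\end{equation}
Finally $w=w(0)+P^\sigma-Z$, where $Z(0)=0$ and $Z'$ is the component of $g_ia_i$ in $\omega^\perp$. We have $|Z'|^2\le1-(1-f)^2\le2f$, whence
\begin{equation}\label{side}
\int_0^1|Z'|\le\sqrt{2\eta}.
\end{equation}

{\it Step 4: one pursuer handles few zigzags.} Suppose that pursuer $i$ handles both $\sigma$ and $\tilde\sigma$, and mark the second trajectory by tildes. By (\ref{clock}) and (\ref{track}), $\int_0^1|w-\tilde w|\le25\eta$. Moreover
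\begin{equation}\label{diff}
P^\sigma-P^{\tilde\sigma}=(w-\tilde w)+(Z-\tilde Z).
\end{equation}
Let $\Lambda_jF$ be the integral of $F$ over the middle half of $I_j$ minus its integral over the two outer quarters. Then
$$\Lambda_jP^\sigma=\frac{\sigma_j}{16J^2\sqrt{n-1}},\qquad|\Lambda_jZ|\le\frac1{2J}\int_{I_j}|Z'|.$$
Apply $\Lambda_j$ to (\ref{diff}), sum the norms and use (\ref{side}). This gives
$$\sum_j\frac{|\sigma_j-\tilde\sigma_j|}{\sqrt{n-1}}\le J\big(400J\eta+16\sqrt{2\eta}\big)\le\frac J2.$$
If $\sigma_j$ and $\tilde\sigma_j$ differ in $\kappa_j$ places, the $j$th term on the left is $2\sqrt{\kappa_j/(n-1)}\ge2\kappa_j/(n-1)$. So $\sigma$ and $\tilde\sigma$ differ in at most $M/4$ places.

By Hoeffding's inequality \cite{H63}, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of $\{-1,1\}^M$. Our choice of $J$ gives $ke^{-M/8}<1$. Every sub-team of size at most $k$ therefore leaves some $\sigma$ unhandled, and $T^{(k)}(x)\ge1+\eta$. Together with (\ref{full}) and $J\le16(n+\log k)/n$, this proves (ii). \epf

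{\bf Test 2: speeds that depend on position}
\medskip

We turn to motion in an inhomogeneous medium, the second model of \cite{FV13}, and allow each pursuer its own speed function. The positions $z_i\in\R^n$ of the pursuers and $e\in\R^n$ of the evader satisfy
\begin{equation}\label{abs}
z_i'=g_i(z_i)a_i,\qquad e'=h(e)b.
\end{equation}

\noindent
(H$'$): $g_i$ and $h$ are Lipschitz, $|h|\le\beta$ and $g_i\ge\beta+\gamma$, where $\beta,\gamma>0$.
\smallskip

No common upper bound on the $g_i$ or on their Lipschitz constants is needed. We define $T_S$ and $T^{(k)}$ as before, with $y_i=e-z_i$. Lemma \ref{finish} holds with the same proof. The identity $T^{(1)}=T$ stated for this model in \cite[Sec.~IV]{FV13} requires further hypotheses, as Example 1 shows. The following estimate holds under (H$'$) alone.

\begin{theorem}\label{poly}
Assume (H$'$) and let $\theta>0$. There is a constant $C$, depending only on $n,r,\beta,\gamma,\theta$, such that for all $k\ge1$ and all states of (\ref{abs}) with $T\le\theta$,
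$$T^{(k)}-T\le\begin{cases}C\,k^{-1/n}&\mbox{if }r=0,\\ C\,k^{-2/(n+1)}&\mbox{if }r>0.\end{cases}$$
\end{theorem}

One cannot simply merge pursuers who start close together, since a strategy may send them in different directions. We use instead the crown reduction from parameterized complexity \cite{CFJ04}. The matching below assigns pursuers to regions of space, whereas those in \cite{CZT17,Y19} assign them to evaders. The square-root spacing in Step 1 is borrowed from the approximation of convex bodies \cite{D74}.

\pf{Proof} Up to time $\theta+1$ the evader stays in $E=B(e(0),\beta(\theta+1))$. Let $0<\varepsilon\le1$, with $\varepsilon\le r/25$ if $r>0$.

{\it Step 1: a family of balls.} We construct a finite family $\mathcal D$ of balls with the following property.

\smallskip\noindent
$(*)$ If $\xi\in E$ and $|z-\xi|\le r$, there is $D\in\mathcal D$ with $z\in D\subset B(\xi,r+4\varepsilon)$.
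\smallskip

For $r=0$, cover $E$ by at most $C_1\varepsilon^{-n}$ balls of radius $\varepsilon$. Here and below $C_1$ depends only on $n,r,\beta,\theta$.

For $r>0$, put $\delta=\sqrt{r\varepsilon}$, so that $\delta+\varepsilon<r/4$. Take the balls $B(w,\rho)$ with $w$ in a smallest $\delta$-net of $E+B(0,r)$ and with $\rho\in\varepsilon\mathbb Z$, $|\rho-r/4|\le\delta+\varepsilon$. There are $O(\delta^{-n})$ centres and $O(\delta/\varepsilon)$ radii, so $|\mathcal D|\le C_1\varepsilon^{-(n+1)/2}$.

To check $(*)$, choose a unit vector $\nu$ such that $\xi$ lies on the segment from $z$ to $z^*=z+r\nu$. Choose a centre $w=z+\frac r4\nu+\zeta$ with $|\zeta|\le\delta$, and $\rho\in\varepsilon\mathbb Z$ with $0\le\rho-|w-z|<\varepsilon$. Then $D=B(w,\rho)$ belongs to $\mathcal D$ and contains $z$. For $s>0$ we have $|s\nu\pm\zeta|\le s\pm\nu\cdot\zeta+|\zeta|^2/(2s)$. Taking $s=r/4$ and $s=3r/4$ gives
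$$|w-z|+|z^*-w|\le r+3\delta^2/r=r+3\varepsilon.$$
Each $z'\in D$ thus satisfies $|z'-z^*|\le r+4\varepsilon$, and also $|z'-z|\le2\rho\le r$. By convexity, $|z'-\xi|\le r+4\varepsilon$.

{\it Step 2: the sub-team.} Fix $t_1\in(T,\theta+1]$, and let $R_i$ be the set of positions that pursuer $i$ can occupy at time $t_1$. Join $i$ to $D\in\mathcal D$ if $R_i\cap D\ne\emptyset$. By K\"onig's theorem, this bipartite graph has a matching and a vertex cover of the same size. Write the cover as $F\cup\mathcal D'$, with $F$ a set of pursuers and $\mathcal D'\subset\mathcal D$.

Each edge of the matching contains exactly one vertex of the cover, and each vertex of the cover is matched. So $\mathcal D'$ is matched onto a set $W$ of pursuers disjoint from $F$. The set $S=F\cup W$ has the size of the matching, and hence $|S|\le|\mathcal D|$. Moreover, every ball joined to a pursuer outside $F$ belongs to $\mathcal D'$.

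{\it Step 3: the strategy.} Let $\alpha$ be a strategy with which the full team captures by time $t_1$. Each member of $F$ uses its component of $\alpha$. Each member of $W$ ignores the evader and moves so as to be in its matched ball at time $t_1$.

Fix $b$. If the full team used $\alpha$, some pursuer $i$ would capture at a time $t\le t_1$, from a position $z_i(t)$. If $i\in F$, this capture still occurs, because the equations (\ref{abs}) are uncoupled. Suppose that $i\notin F$. By (H$'$), pursuer $i$ could copy the evader's velocity after time $t$. Therefore
$$z=z_i(t)+e(t_1)-e(t)\in R_i,\qquad|z-e(t_1)|\le r.$$
The ball $D$ given by $(*)$ for $z$ and $\xi=e(t_1)$ is joined to $i$, so $D\in\mathcal D'$. Its partner in $W$ is within $r+4\varepsilon$ of the evader at time $t_1$.

Lemma \ref{finish} now gives $T_S\le t_1+4\varepsilon/\gamma$. Letting $t_1$ decrease to $T$, we obtain $T^{(k)}\le T+4\varepsilon/\gamma$ whenever $k\ge|\mathcal D|$. For $k$ above a threshold depending on $n,r,\beta,\theta$, we may take $\varepsilon=(C_1/k)^{1/n}$ if $r=0$, and $\varepsilon=(C_1/k)^{2/(n+1)}$ if $r>0$.

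For the remaining $k$ it suffices to bound $T^{(1)}$. Taking $b=0$ shows that some pursuer can come within $r$ of $e(0)$ by time $\theta+1$. Lemma \ref{finish} then gives $T^{(1)}\le(\theta+1)(1+\beta/\gamma)$. \epf

\begin{remark}
Step 2 uses only $t_1$ and the reachable sets $R_i\subset\R^n$. Carrying it out for the multiples $t_1$ of $\varepsilon$ in $(0,\theta+1]$ produces at most $(\theta+1)/\varepsilon$ sub-teams. One of them satisfies $T_S\le T+(1+4/\gamma)\varepsilon$ at the given initial state. Both the number and the dimension of the games to be solved are thus bounded independently of $m$.
\end{remark}

\medskip
{\bf Test 3: constant speeds}
\medskip

Finally we take identical pursuers with simple motion. This game is an instance of both (\ref{dyn}) and (\ref{abs}).

\begin{theorem}\label{simple}
Let $n\ge2$, $g_i\equiv1$ and $h\equiv\beta\in(0,1)$. There is $c>0$, depending only on $n,r,\beta$, such that for each $k\ge1$ some finite team and initial state satisfy $T\le2$ and
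$$T^{(k)}-T\ge\begin{cases}c\,k^{-1/(n-1)}&\mbox{if }r=0,\\ c\,k^{-2/(n-1)}&\mbox{if }r>0.\end{cases}$$
\end{theorem}

\pf{Proof} Put $d=n-1$ and $\Pi=\R^d\times\{0\}$. The number $\varepsilon\in(0,1)$ is chosen below. The evader starts at the origin. For each point $(\xi',\xi_n)$ of a $\frac12(1-\beta)\varepsilon$-net of $B(0,\beta)$, place a pursuer at $(\xi',\pm(1+r))$, using the sign of $\xi_n$ (either sign if $\xi_n=0$). At time $1$ this pursuer can be at $(\xi',\pm\max\{r,|\xi_n|\})$, which is within $r$ of its net point. Lemma \ref{finish} gives $T\le1+\varepsilon/2$.

Fix $S$ with $|S|\le k$ and any strategy for it. It suffices to find an evader path in $\Pi$ which avoids capture up to time $1+\varepsilon$, with $\varepsilon$ of the asserted order.

At time $1-\tau$, $0<\tau\le1$, every pursuer is at distance at least $r+\tau$ from $\Pi$. In particular there is no capture before time $1$. Call
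$$\Pi\cap B(z_i(1-\tau),\,r+\tau+\varepsilon)$$
the {\it shadow} of pursuer $i\in S$ at time $1-\tau$. It is empty or is a ball in $\Pi$ of radius at most $\sqrt{\varepsilon(2r+2\tau+\varepsilon)}$. By the triangle inequality, shadows decrease under inclusion as time passes. For the same reason, if a point of $\Pi$ lies outside all the shadows at some time, an evader who rests there during $[1,1+\varepsilon]$ is not captured.

{\it The case $r>0$.} Take $\varepsilon=\beta^2k^{-2/d}/(4r+6)$. The initial shadows have radius at most $\beta k^{-1/d}/\sqrt2$, so their total volume is less than that of $\Pi\cap B(0,\beta)$. The evader moves to an uncovered point and stays there.

{\it The case $r=0$.} The evader now looks for a gap on a sequence of scales. Put
$$\tau_j=\varepsilon^{1-(3/4)^j},\qquad\mu_j=\tau_{j+1}/\tau_j=(\varepsilon/\tau_j)^{1/4}.$$
Then $\tau_0=1$, and $\mu_j$ increases to $1$. Let $\ell$ be the first index with $\mu_\ell>\frac12$, so that $\tau_\ell<16\varepsilon$. At time $1-\tau_j$, let $\xi_j$ be the evader's position and let $k_j$ be the number of shadows meeting $D_j=\Pi\cap B(\xi_j,\beta\tau_j)$. These shadows have radius at most $\sqrt{3\varepsilon\tau_j}\le2\mu_j^2\tau_j$.

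For $j<\ell$, the evader can move straight to any point $\xi_{j+1}\in\Pi$ within $\beta(1-\mu_j)\tau_j$ of $\xi_j$, and then $D_{j+1}\subset D_j$. A given current shadow meets $D_{j+1}$ only if $\xi_{j+1}$ lies in a certain ball of radius $\beta\mu_j\tau_j+2\mu_j^2\tau_j$. Averaging over $\xi_{j+1}$, and using that shadows decrease, we find a choice for which
$$k_{j+1}\le k_j\,\mu_j^d\Big(\frac{1+2\mu_j/\beta}{1-\mu_j}\Big)^d.$$
The choice uses only the positions at time $1-\tau_j$. Since the pursuers' strategy is non-anticipative, this defines the evader's control stage by stage.

As $\mu_j=\mu_{j+1}^{4/3}$ and $\mu_j\le\frac12$ for $j<\ell$, we have
$$\sum_{j<\ell}\mu_j\le\sum_{i\ge0}2^{-(4/3)^i}<\infty.$$
Multiplying the inequalities for $k_{j+1}$ therefore gives
$$k_\ell\le C_2\,k\,\tau_\ell^d\le C_2\,k\,(16\varepsilon)^d,$$
where $C_2\ge1$ depends only on $n$ and $\beta$. Take $\varepsilon=(C_2k)^{-1/d}/32$. Then $k_\ell=0$, and the evader survives to time $1+\varepsilon$ by resting at $\xi_\ell$. \epf

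\begin{remark}
For the model (\ref{abs}) with $n\ge2$, the worst-case sub-team size needed for accuracy $\varepsilon$ thus lies between the orders $\varepsilon^{-(n-1)}$ and $\varepsilon^{-n}$ if $r=0$, and between $\varepsilon^{-(n-1)/2}$ and $\varepsilon^{-(n+1)/2}$ if $r>0$. We have not closed this gap of one factor $1/\varepsilon$, nor determined whether Theorem \ref{main}(i) is sharp for $n=1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BCD97} M. Bardi and I. Capuzzo-Dolcetta, {\it Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}, Birkh\"auser, 1997.

\bibitem{CZT17} M. Chen, Z. Zhou and C. J. Tomlin, Multiplayer reach-avoid games via pairwise outcomes, {\it IEEE Trans. Automat. Control} 62, 2017. arXiv:1611.00450.

\bibitem{CFJ04} B. Chor, M. Fellows and D. Juedes, Linear kernels in linear time, or how to save $k$ colors in $O(n^2)$ steps, {\it Proc. WG 2004}, Lecture Notes in Comput. Sci. 3353, Springer.

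\bibitem{D74} R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, {\it J. Approx. Theory} 10, 1974, pp. 227--236.

\bibitem{FV13} A. Festa and R. B. Vinter, A decomposition technique for pursuit evasion games with many pursuers, arXiv:1302.6431, 2013.

\bibitem{FV16} A. Festa and R. B. Vinter, Decomposition of differential games with multiple targets, {\it J. Optim. Theory Appl.} 169, 2016, pp. 848--875. Preprint version: arXiv:1409.4624.

\bibitem{HSH26} D. Hirsch, W. Sharpless and S. Herbert, Exact decomposition of value functions for two-player games in Hamilton-Jacobi reachability, arXiv:2608.27654, 2026.

\bibitem{H63} W. Hoeffding, Probability inequalities for sums of bounded random variables, {\it J. Amer. Statist. Assoc.} 58, 1963, pp. 13--30.

\bibitem{I65} R. Isaacs, {\it Differential Games}, Wiley, 1965.

\bibitem{KT59} A. N. Kolmogorov and V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, {\it Uspekhi Mat. Nauk} 14(2), 1959, pp. 3--86.

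\bibitem{KS88} N. N. Krasovskii and A. I. Subbotin, {\it Game-Theoretical Control Problems}, Springer, 1988.

\bibitem{P76} B. N. Pshenichnyi, Simple pursuit by several objects, {\it Cybernetics} 12, 1976, pp. 484--485.

\bibitem{V00} R. B. Vinter, {\it Optimal Control}, Birkh\"auser, 2000.

\bibitem{VM19} A. Von Moll, D. Casbeer, E. Garcia, D. Milutinovi\'c and M. Pachter, The multi-pursuer single-evader game: a geometric approach, {\it J. Intell. Robot. Syst.} 96, 2019, pp. 193--207.

\bibitem{Y19} R. Yan, X. Duan, Z. Shi, Y. Zhong and F. Bullo, Matching-based capture strategies for 3D heterogeneous multiplayer reach-avoid differential games, arXiv:1909.11881, 2019.

\bibitem{ZJ26} T. Zhao and Z. Ji, Helly numbers of reach-avoid games, arXiv:2612.25999, 2026.

\end{thebibliography}

\end{document}
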